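\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\trim}{\mathrm{trim}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\POA}{\mathrm{POA}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{mechanism}{Mechanism}[section]

\title{Beating the Geometric Median in Facility Location\\ with a Known Number of Liars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One facility must be chosen from a finite set of locations in a metric space, so as to minimize its total distance to $n$ clients, of whom $k$ report their locations strategically. Gruszecki and Anshelevich proved that optimizing the reported distances has price of anarchy at most $\frac{n+2k}{n-2k}$ for $k<n/2$. They also proved that no anonymous monotonic mechanism does essentially better, and that all such mechanisms have price of anarchy $\Omega(n)$ once $k\ge n/2$.

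We give deterministic, anonymous, non-monotonic mechanisms that pass this barrier for pure Nash equilibria, which always exist under them. The mechanisms know $k$, but not who the liars are. For $5\le k\le n-3$ we obtain price of anarchy at most $\frac{n+s}{n-s}$ with $s=\max\{k,n-k\}+2$. For $k\ge 2n/5$, no deterministic mechanism that always has a pure equilibrium can lower $s$ by more than $4$. As $n\to\infty$, we strictly improve the earlier bound at every fixed fraction $k/n\in(0,1/2)$. For line metrics and $k\ge7$ we obtain $s=3k/2+1$, which is optimal up to an additive $3$ when $k\le 2n/5$.
\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Nash Equilibrium, Price of Anarchy, Nash Implementation

\section{Introduction}

A planner who places a public facility often has to ask its clients where they live, and some of them will give whatever answer brings the facility closer. Removing this incentive altogether is expensive: in general metric spaces, deterministic strategyproof mechanisms lose a factor of $\Omega(n)$ in total distance \cite{SV,AFPT}.

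Gruszecki and Anshelevich \cite{GA} proposed a model in which only $k$ of the $n$ clients are strategic, and a mechanism is judged by its pure Nash equilibria. They studied the mechanism $GM^*$, which picks the facility with the smallest total distance to the reports. Their main theorem bounds its price of anarchy (POA) by $\frac{n+2k}{n-2k}$ for $k<n/2$. This bound diverges as $k$ approaches $n/2$, and they showed that the POA of every anonymous monotonic mechanism does too.

In the equilibria behind that lower bound, the liars support a facility they dislike, and they keep doing so because no single report matters. We remove such equilibria by letting any one client choose the outcome from a set of acceptable facilities, unless the reports favor one facility by a wide margin. The resulting POA is bounded at every fixed fraction of liars below one. It is asymptotically the best possible among deterministic mechanisms when this fraction is at least $2/5$.

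\subsection{Our Contributions}

Most of our bounds are stated through the increasing function
\[
R(s)=\frac{n+s}{n-s},\qquad\text{with }R(s)=\infty\text{ for }s\ge n .
\]
The upper bound of \cite{GA} is $R(2k)$, and their lower bound for anonymous monotonic mechanisms is $R(2k-2)$.

As in \cite{GA}, our mechanisms are deterministic and anonymous, receive only one location from each client, and always have a pure Nash equilibrium. Unlike $GM^*$, they are not monotonic, they use the number $k$, and they need the set of facility locations to be finite. All our results concern pure equilibria. Let $\POA^*(n,k)$ be the best POA over all metric spaces among deterministic mechanisms that may depend on $k$ and always have an equilibrium.

Our first result is that $\POA^*(n,k)\le R(\max\{k,n-k\}+2)$ for $5\le k\le n-3$ (Theorem~\ref{thm:large}). If also $k\ge 2n/5$, then Theorems~\ref{thm:two} and~\ref{thm:cycle} nearly match it:
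\[
R(\max\{k,n-k\}-2)\;\le\;\POA^*(n,k)\;\le\;R(\max\{k,n-k\}+2).
\]
For example, at $k=n/2$ the POA drops from $\Omega(n)$ to $3+O(1/n)$. The optimum is not monotone in $k$, since it is about $4$ at $k=2n/5$.

Next we treat smaller fractions of liars. If $n\to\infty$ and $k/n\to\alpha\in(0,1/2)$, we obtain a limiting POA of at most
\begin{equation}\label{eq:U}
U(\alpha)=\frac{1+\alpha+\theta_\alpha}{1-\alpha}<\frac{1+2\alpha}{1-2\alpha},
\qquad\text{where}\quad
\theta_\alpha=\frac{3\alpha-1+\sqrt{1+2\alpha-7\alpha^2}}{2(1-2\alpha)} .
\end{equation}
The better of our two limiting bounds is at most $14/3$ for every $\alpha\in(0,1/2]$ (Corollary~\ref{cor:limit}). For general metrics and $\alpha<2/5$ we do not determine the optimum. We do show that it is $1+4\alpha+O(\alpha^2)$ as $\alpha\to0$, so only second-order improvements on \cite{GA} are possible there (Theorem~\ref{thm:drift}).

On a line the first-order term improves too. For $k\ge 7$ we replace the bound $R(2k-2)$ of \cite{GA} by $R(3k/2+1)$ (Theorem~\ref{thm:line}), and we prove a lower bound of $R(3k/2-2)$ for $k\le 2n/5$. Together with the first result, this determines the limiting optimum on a line for all $\alpha\in(0,1/2]$. Table~\ref{tab:results} gives some values.

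\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\alpha$ & $1/4$ & $1/3$ & $2/5$ & $1/2$ & $3/4$\\ \hline
$GM^*$ \cite{GA} & $3$ & $5$ & $9$ & $\infty$ & $\infty$\\
Our upper bound, general metrics & $2.71$ & $4.13$ & $4$ & $3$ & $7$\\
Our lower bound, general metrics & $2.2$ & $3$ & $4$ & $3$ & $7$\\
Our tight bound, line metrics & $2.2$ & $3$ & $4$ & $3$ & --
\end{tabular}
\caption{Pure price of anarchy of deterministic mechanisms as $n\to\infty$ with $k/n\to\alpha$.}
\label{tab:results}
\end{table}

Some knowledge of $k$ is necessary. A deterministic mechanism that ignores $k$ and meets the bound of \cite{GA} for one liar has POA at least $R(2k-5)$ for $k\le n/2$ (Corollary~\ref{cor:know}). On the other hand, Theorem~\ref{thm:large} needs only a lower estimate of $k$, and its bound degrades gradually with the error.

\subsection{Related Work}

The closest work is \cite{GA}, whose model we use. The bounds quoted above are its Theorems 3.5--3.7. It also studies the price of stability and strong equilibria, which we do not address. For unrestricted facility locations, Barak, Gupta and Talgam-Cohen \cite{BGT} earlier obtained the same ratio $\frac{1+2\alpha}{1-2\alpha}$ for the geometric median of a data set with an $\alpha$ fraction of arbitrarily corrupted points. Neither proof of this ratio uses the liars' incentives, which are the source of our gains.

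When all clients are strategic, a recent preprint \cite{Ineff} proves a POA lower bound of $2n-1$ for deterministic voting mechanisms, using a cyclic instance. Our Theorem~\ref{thm:cycle} uses the same idea with $k$ liars, and gives their bound at $k=n$. Chen, Gravin and Im \cite{CGI} bound the POA of a randomized, non-truthful mechanism that is given a prediction of the optimal location.

Our design borrows from Nash implementation. Protecting a consensus from single deviations, while letting anyone dictate away from consensus, is the plan of Maskin's mechanism \cite{Maskin}. Selecting an outcome by a modular sum is the classical modulo game; see Saijo \cite{Saijo}, Jackson \cite{Jackson} for a critique, and Walsh \cite{Walsh} for a use in derandomization. Implementation with faulty or partially honest agents is studied in \cite{Eliaz,DS}. In those constructions the designer chooses the message space. Here a client can only name a location, and any location might come from a truthful client. A move in the modulo game therefore also changes the data by which facilities are judged, and much of our analysis deals with this interaction.

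\section{Preliminaries and Notation}

Let $(X,d)$ be a metric space and let $\F=\{F_0,\dots,F_{m-1}\}\subseteq X$ be the distinct facility locations. Client $i\in\{1,\dots,n\}$ has true location $p_i\in X$ and reports $y_i\in X$. The clients are split into a set $L$ of $k$ \emph{liars} and a set $T$ of $n-k$ \emph{truthful} clients, who report $y_i=p_i$. The perceived, social and truthful costs of a facility $A$ are
\[
\cost_A(y)=\sum_{i=1}^n d(y_i,A),\qquad
\SC(A)=\sum_{i=1}^n d(p_i,A),\qquad
\TC(A)=\sum_{i\in T}d(p_i,A).
\]
We omit $y$ when it is clear. A mechanism is a map $M:X^n\to\F$. It may depend on $X$, $\F$, $n$ and $k$, but not on $L$. The mechanism $GM^*$ returns the lowest-numbered minimizer of $\cost_A(y)$.

\begin{definition}
A profile $y$ with $y_i=p_i$ for $i\in T$ is a (pure) Nash equilibrium (NE) if $d(p_i,M(y))\le d(p_i,M(y_{-i},x))$ for all $i\in L$ and $x\in X$. The POA of $M$ is the least $\rho$ such that $\SC(M(y))\le\rho\min_{A\in\F}\SC(A)$ for every instance with $k$ liars and every NE $y$ of that instance.
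\end{definition}

We use the following consequences of the triangle inequality throughout. Since every point $x$ satisfies $|d(x,A)-d(x,B)|\le d(A,B)$:
\begin{itemize}
\item changing one report changes $\cost_A-\cost_B$ by at most $2d(A,B)$;
\item both $\cost_A-\cost_B$ and $\SC(A)-\SC(B)$ are within $k\,d(A,B)$ of $\TC(A)-\TC(B)$.
\end{itemize}
Also $n\,d(W,O)\le\SC(W)+\SC(O)$, so for $0\le s<n$,
\begin{equation}\label{eq:ratio}
\SC(W)-\SC(O)\le s\,d(W,O)\quad\Longrightarrow\quad\SC(W)\le R(s)\,\SC(O).
\end{equation}

\begin{definition}
The \emph{label} of a point is the index of its nearest facility, with ties going to the lower index. The \emph{nominee} of $y$ is $F_j$, where $j$ is the sum of the labels of $y_1,\dots,y_n$ modulo $m$.
\end{definition}

Since $F_j$ has label $j$, any one client can make any facility the nominee by reporting a suitable point of $\F$.

\begin{definition}
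A facility $A$ has \emph{margin} $s$ at $y$ if $\cost_B(y)-\cost_A(y)\ge s\,d(A,B)$ for all $B\in\F$.
\end{definition}

A facility with positive margin is the unique minimizer of the perceived cost, so it equals $GM^*(y)$. Our main mechanism, $NS$, nominates a facility and then screens it.

\begin{mechanism}
Mechanism $NS(\ell,\eta)$ has an integer parameter $5\le\ell\le k$ and a parameter $\eta\in(0,\infty]$.
\begin{itemize}
\item A profile is \emph{locked at} $A\in\F$ if at least $\ell-1$ reports equal $A$ and $A$ has margin $\ell-2$. It is \emph{unlocked} if there is no such $A$.
\item Let $\trim_B(y)$ be the sum of the $n-\ell$ smallest distances $d(y_i,B)$. For finite $\eta$, a facility $A$ is \emph{admissible} if $\cost_A(y)-\cost_B(y)\le\eta\,\trim_B(y)$ for all $B\in\F$. For $\eta=\infty$, every facility is admissible.
\end{itemize}
If $y$ is unlocked and its nominee is admissible, return the nominee. Otherwise return $GM^*(y)$.
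\end{mechanism}

The outcome is always admissible, and a profile locked at $A$ has outcome $A$.

\section{Nash Equilibrium}

We start with existence, which is the purpose of the lock.

\begin{theorem}\label{thm:exist}
Under $NS(\ell,\eta)$, every instance in every metric space has a NE.
\end{theorem}

\begin{proof}
Let $A$ minimize $\TC$, and let all liars report $A$. Then at least $k$ reports equal $A$, and $A$ has margin $k$. After any single deviation, at least $k-1$ reports equal $A$, and $A$ has margin $k-2$. All these profiles are locked at $A$, so no liar can change the outcome.
\end{proof}

The lock can also interfere with a liar who tries to nominate a better facility. At an unlocked profile, call a liar \emph{blocked} if one of her deviations gives a locked profile, and \emph{free} otherwise. The next lemma shows that if many liars are blocked, then many truthful clients are located at one facility.

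\begin{lemma}\label{lem:blocked}
Let $y$ be an unlocked NE of $NS(\ell,\eta)$ with outcome $W$ and with $j\ge1$ blocked liars, and let $A=GM^*(y)$. Then
\begin{enumerate}
\item[(a)] $A$ has margin $\ell-4$ at $y$;
\item[(b)] $d(p_i,W)\le d(p_i,A)$ for every blocked liar $i$;
\item[(c)] at least $j-(k-\ell+2)$ truthful clients are located at $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be any blocked liar, with a deviation $y'$ that is locked at $A'$. Then $A'$ has margin $\ell-4>0$ at $y$, so $A'=A$. This proves (a). The outcome at $y'$ is $A$, so the equilibrium condition gives (b).

Suppose that $y_i=A$. Then $y$ has at least as many reports at $A$ as $y'$ does. Moreover, $y_i$ contributes the largest possible amount, $d(A,B)$, to each difference $\cost_B-\cost_A$. So $y$ would be locked at $A$, a contradiction. Hence no blocked liar reports $A$. At least $\ell-2$ reports of $y$ equal $A$, and at most $k-j$ of them come from liars. This proves (c).
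\end{proof}

We now bound the price of anarchy. In the rest of this section, $y$ is a NE with outcome $W$, the facility $O\ne W$ is optimal, and $D=d(W,O)$. When there are many liars, no screening is needed.

\begin{theorem}\label{thm:large}
For $5\le\ell\le k$, in any metric space with finite $\F$, the POA of $NS(\ell,\infty)$ is at most $R(\max\{k,n-k\}+k-\ell+2)$. In particular, for $k\ge5$ the POA of $NS(k,\infty)$ is at most
\[
\frac{2n-k+2}{k-2}\quad\text{if }k\le\frac n2,
\qquad\qquad
\frac{n+k+2}{n-k-2}\quad\text{if }\frac n2\le k\le n-3 .
\]
\end{theorem}

\begin{proof}
Put $g=k-\ell+2$, and assume that the claimed bound is finite. If $y$ is locked, then $\cost_W-\cost_O\le-(\ell-2)D$. Hence $\SC(W)-\SC(O)\le(2k-\ell+2)D=(k+g)D$, and \eqref{eq:ratio} applies.

Now let $y$ be unlocked, with $j\ge0$ blocked liars. Put $A=GM^*(y)$, $\delta=\min\{D,d(A,O)\}$ and $e=\max\{0,j-g\}$. Then $j\delta\le gD+e\delta$.

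A free liar can obtain $O$ by nominating it, so she has $d(p_i,W)-d(p_i,O)\le0$. A blocked liar has $d(p_i,W)-d(p_i,O)\le\delta$, by Lemma~\ref{lem:blocked}(b) and the triangle inequality. For a truthful client this difference is at most $D$. Therefore
\[
\SC(W)-\SC(O)\le(n-k)D+j\delta\le(n-k+g)D+e\delta .
\]
Since $d(p_i,W)+d(p_i,O)\ge D$, the same inequalities give $2d(p_i,O)\ge D$ for a free liar and $2d(p_i,O)\ge D-\delta$ for a blocked one. By Lemma~\ref{lem:blocked}(c), at least $e$ truthful clients are at $A$, and each has $d(p_i,O)\ge\delta$. Therefore
\[
2\,\SC(O)\ge kD-j\delta+2e\delta\ge(k-g)D+e\delta .
\]
As $k-g=\ell-2>0$, the two displays give
\[
\frac{\SC(W)}{\SC(O)}\le1+2\max\Big\{1,\frac{n-k+g}{k-g}\Big\}=\max\{R(n/2),\,R(n-k+g)\}.
\]
This proves the theorem, because $n/2\le\max\{k,n-k\}$.
\end{proof}

A small group of liars should not be allowed to choose from all of $\F$, so for smaller $k$ we use a finite $\eta$. Its value balances two risks: admitting an expensive facility, and excluding the optimal one.

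\begin{theorem}\label{thm:small}
Let $k\ge5$ and $q=n-2k-2>0$. Let $\theta$ be the positive root of $q\theta(1+\theta)=k(\theta+2)$, and put
\[
\eta=\theta+\frac{2(\theta+2)}{q},\qquad \eta^+=\eta+\frac{8(1+\eta)}{n-k-4}.
\]
If $\eta q\le2k$, then in any metric space with finite $\F$, the POA of $NS(k,\eta)$ is at most $\dfrac{n+k+n\eta^+}{n-k}$.
\end{theorem}

\begin{proof}
We first find facilities that remain admissible after any deviation. Let $\sigma_B$ be the sum of the $n-k-1$ smallest distances $d(y_i,B)$. Each of the corresponding reports contributes at least $d(A,B)-2d(y_i,B)$ to $\cost_A-\cost_B$, and each of the other $k+1$ contributes at least $-d(A,B)$. So for all $A,B\in\F$,
\begin{equation}\label{eq:spread}
q\,d(A,B)\le\cost_A-\cost_B+2\sigma_B .
\end{equation}
Define
\[
K=\Big\{A\in\F:\ \cost_A\le\min_{B\in\F}(\cost_B+\theta\sigma_B)\Big\},
\]
and note that $GM^*(y)\in K$. For $A\in K$ and $B\in\F$, inequality \eqref{eq:spread} gives $d(A,B)\le(\theta+2)\sigma_B/q$. If $y'$ differs from $y$ in at most one report, then $\trim_B(y')\ge\sigma_B$, and so
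\[
\cost_A(y')-\cost_B(y')\le\theta\sigma_B+2d(A,B)\le\eta\sigma_B\le\eta\,\trim_B(y').
\]
Thus a free liar can obtain any facility of $K$ by nominating it, and so she weakly prefers $W$ to all of them.

We claim that there is a facility $B$ such that every liar weakly prefers $W$ to $B$, and
\begin{equation}\label{eq:claim}
Q:=\cost_W-\cost_O+k\,d(O,B)\le\eta^+\,\TC(O).
\end{equation}
The claim implies the theorem. Indeed, each liar then has $d(p_i,W)-d(p_i,O)\le d(O,B)$, while $\TC(W)-\TC(O)\le\cost_W-\cost_O+kD$. Hence
\[
\SC(W)-\SC(O)\le Q+kD\le\eta^+\SC(O)+\frac kn\big(\SC(W)+\SC(O)\big),
\]
which rearranges to the stated bound.

We choose $B$ in three cases. In each, write $b=d(O,B)$, $\Delta=\cost_O-\cost_B$, $o=\TC(O)$ and $u=\TC(B)$. Since $W$ is admissible and $|T|=n-k$,
\begin{equation}\label{eq:basic}
Q\le\eta\,\trim_B-\Delta+kb,\qquad\trim_B\le u,\qquad o-u\ge\Delta-kb .
\end{equation}

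\emph{Case 1: $y$ is locked, or some liar is blocked.} Take $B=GM^*(y)$. If $y$ is locked, then $W=B$. Otherwise, the blocked liars weakly prefer $W$ to $B$ by Lemma~\ref{lem:blocked}(b), and the free liars do so because $B\in K$. Either way $B$ has margin $k-4$, so $kb-\Delta\le4b$ and $u\le o+4b$. Then $(n-k)b\le o+u\le2o+4b$, which gives $b\le2o/(n-k-4)$. By \eqref{eq:basic},
\[
Q\le\eta(o+4b)+4b\le\eta^+o .
\]

\emph{Case 2: $y$ is unlocked, all liars are free, and $O\in K$.} Take $B=O$. Then $b=\Delta=0$, and \eqref{eq:basic} gives $Q\le\eta o$.

\emph{Case 3: $y$ is unlocked, all liars are free, and $O\notin K$.} Take $B$ to minimize $\cost_B+\theta\sigma_B$. Then $B\in K$ and $\Delta>\theta\sigma_B$. With \eqref{eq:spread}, this gives
\begin{equation}\label{eq:delta}
\sigma_B\le\frac\Delta\theta,\qquad b\le\frac{(\theta+2)\Delta}{q\theta}.
\end{equation}
Let $r=\trim_B-\sigma_B$, the $(n-k)$-th smallest distance from a report to $B$. Some truthful client is at distance at least $r$ from $B$, so her distances to $B$ and $O$ sum to at least $2r-b$. For every other truthful client they sum to at least $b$. Thus $o+u\ge(n-k-2)b+2r$. Adding the last inequality of \eqref{eq:basic} gives $2o\ge qb+\Delta+2r$. Therefore
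\begin{align*}
Q-\eta o
&\le\eta(\sigma_B+r)-\Delta+kb-\frac\eta2(qb+\Delta+2r)\\
&=\eta\sigma_B+\Big(k-\frac{\eta q}2\Big)b-\Big(1+\frac\eta2\Big)\Delta\\
&\le\frac\Delta\theta\Big[\eta+\Big(\frac kq-\frac\eta2\Big)(\theta+2)-\theta\Big(1+\frac\eta2\Big)\Big]\\
&=\frac\Delta\theta\Big[\frac{k(\theta+2)}q-\theta(1+\eta)\Big]
=\Delta(\theta-\eta)\le0 .
\end{align*}
The third line uses \eqref{eq:delta} and $\eta q\le2k$, and the last equality uses the definition of $\theta$. This proves \eqref{eq:claim}.
\end{proof}

\begin{corollary}\label{cor:limit}
Let $n\to\infty$ with $k/n\to\alpha$. If $0<\alpha<1/2$, then $\limsup\POA^*(n,k)\le U(\alpha)<\frac{1+2\alpha}{1-2\alpha}$. If $0<\alpha\le1/2$, then $\limsup\POA^*(n,k)\le14/3$.
\end{corollary}

\begin{proof}
For $\alpha<1/2$, the numbers $\theta$, $\eta$ and $\eta^+$ all tend to the positive solution of
\[
\frac{\theta(1+\theta)}{\theta+2}=\frac{\alpha}{1-2\alpha},
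\]
which is the number $\theta_\alpha$ in \eqref{eq:U}. The left side exceeds $\theta/2$, so $\theta_\alpha<\frac{2\alpha}{1-2\alpha}$. Hence $\eta q\le2k$ for large $n$, and Theorems~\ref{thm:exist} and~\ref{thm:small} give the limiting bound
\[
U(\alpha)<\frac{1+\alpha+2\alpha/(1-2\alpha)}{1-\alpha}=\frac{1+2\alpha}{1-2\alpha}.
\]
The function $\theta(1+\theta)/(\theta+2)$ is increasing and equals $40/33>6/5$ at $\theta=5/3$. So $\alpha\le6/17$ implies $\theta_\alpha\le5/3$ and $U(\alpha)\le14/3$. For $6/17\le\alpha\le1/2$, Theorem~\ref{thm:large} gives the limit $(2-\alpha)/\alpha\le14/3$.
\end{proof}

On a line, convexity allows a simpler screening rule, which needs no separate lock.

\begin{mechanism}
Mechanism $LS$ sets $\tau=k/2+1$ and calls $A$ admissible if $\cost_A(y)-\cost_B(y)\le\tau\,d(A,B)$ for all $B\in\F$. It returns the nominee if it is admissible, and $GM^*(y)$ otherwise.
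\end{mechanism}

\begin{theorem}\label{thm:line}
If $X\subseteq\mathbb R$, $\F$ is finite and $k\ge7$, then $LS$ always has a NE, and its POA is at most $R(3k/2+1)$.
\end{theorem}

\begin{proof}
In the profile of Theorem~\ref{thm:exist}, and after any single deviation from it, $A$ has margin $k-2>\tau$. So $A$ is the only admissible facility, and the profile is a NE.

Put $s=3k/2+1$ and assume $s<n$. By reflection, assume $O<W$. As in Ekeland's variational principle \cite{Ekeland}, let $B\in\F$ minimize $\cost_B+(\tau-2)d(O,B)$, and put $b=d(O,B)$. Then
\[
\cost_O-\cost_B\ge(\tau-2)b,\qquad\cost_B-\cost_{B'}\le(\tau-2)d(B,B')\quad\text{for all }B'\in\F .
\]
By the second inequality, $B$ is admissible after any single deviation. So every liar weakly prefers $W$ to $B$. We distinguish three cases.

\emph{Case 1: $O\le B<W$.} Every liar lies at or to the right of $(B+W)/2$, and so weakly prefers $W$ to $O$. Since $W$ is admissible, $\SC(W)-\SC(O)\le\TC(W)-\TC(O)\le(\tau+k)D=sD$, and \eqref{eq:ratio} applies.

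\emph{Case 2: $W\le B$.} The perceived cost is a convex function on $\mathbb R$, so $\cost_O-\cost_W\ge(\tau-2)D$. Hence $\SC(W)-\SC(O)\le(2k-\tau+2)D=sD$, and \eqref{eq:ratio} applies.

\emph{Case 3: $B<O$.} For a point $x$, define
\[
\lambda_1(x)=\frac{d(x,O)-d(x,B)}b,\qquad\lambda_2(x)=\frac{d(x,W)-d(x,O)}D .
\]
Let $t_1$ and $t_2$ be their sums over the truthful clients. By convexity $\lambda_1\le\lambda_2$, and the sum of $\lambda_2-\lambda_1$ over all reports is at most $\tau-(\tau-2)=2$. So $t_2\le t_1+2$. Also $t_1\le k$, because $\SC(O)\le\SC(B)$. With $\delta=\min\{b,D\}$, we have
\[
\SC(W)-\SC(O)\le(t_1+2)D+k\delta=sD+\gamma D-k(D-\delta),\qquad\text{where }\gamma=t_1+1-k/2 .
\]
If $\gamma\le0$, then \eqref{eq:ratio} applies. Otherwise $0<\gamma\le k$, and so $\SC(W)-\SC(O)\le sD+\gamma\delta\le sD+\gamma b$.

Every $x$ satisfies $d(x,W)+d(x,O)\ge D+b(1+\lambda_1(x))$. Indeed, for $x\ge O$ we have $\lambda_1(x)=-1$. For $x<O$ the left side is $D+2d(x,O)$, and $b-d(x,B)\le d(x,O)$. Applying this to the truthful clients, and the triangle inequality to the liars, gives
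\[
\SC(W)+\SC(O)\ge nD+(n-k+t_1)b .
\]
Finally, $\gamma=(k/2+1)-(k-t_1)\le s-\frac sn(k-t_1)=\frac sn(n-k+t_1)$. Hence $\SC(W)-\SC(O)\le\frac sn(\SC(W)+\SC(O))$, which is the required bound.
\end{proof}

\section{Lower Bounds}

The bounds in this section hold for deterministic mechanisms, with no assumption of anonymity or monotonicity. With two facilities, a mechanism must choose between ignoring a lone deviator and obeying her, and either choice has a cost.

\begin{lemma}\label{lem:dich}
Let $\F=\{0,1\}$, let $\{0,\frac12,1\}\subseteq X\subseteq\mathbb R$, and let $1\le h<n$ be an integer. Every map $M:X^n\to\F$ satisfies one of the following.
\begin{enumerate}
\item[(a)] For all $1\le k\le n-h$, its POA with $k$ liars is at least $R(2h+2k-n)$.
\item[(b)] For all $1\le k\le h$, its POA with $k$ liars is at least $R(n-2h+k-2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a profile $y$ with $h$ reports at $0$ and $n-h$ reports at $1$. Suppose first that $M$ returns $1$ on every profile that differs from $y$ in at most one report. Let $k$ of the clients reporting $1$ be liars located at $0$. Then $y$ is a NE, with $\SC(1)=h+k$ and $\SC(0)=n-h-k$. This gives (a).

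Otherwise $M(y')=0$ for a profile $y'$ that agrees with $y$ except possibly at one client $i$. Let the liars be $i$ and $k-1$ other clients reporting $0$, and locate them all at $\frac12$. They are indifferent between the facilities, so $y'$ is a NE. Here $\SC(0)\ge n-h-1+k/2$ and $\SC(0)+\SC(1)=n$. This gives (b).
\end{proof}

\begin{theorem}\label{thm:two}
Even on a line with two facility locations, every deterministic mechanism has POA at least $R(3k/2-2)$ if $1\le k\le2n/5$, and at least $R(n-k-2)$ if $2n/5\le k\le n/2$.
\end{theorem}

\begin{proof}
In the first range, apply Lemma~\ref{lem:dich} with $h=\lfloor(2n-k)/4\rfloor$. Then $k\le h\le n-k$, and both $2h+2k-n$ and $n-2h+k-2$ are at least $3k/2-2$. In the second range take $h=k$. The two quantities are then $4k-n\ge n-k$ and $n-k-2$.
\end{proof}

The same lemma explains why our mechanisms use $k$.

\begin{corollary}\label{cor:know}
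Let $n\ge6$. If a deterministic mechanism does not depend on $k$ and has POA at most $R(2)$ with one liar, then its POA with $k$ liars is at least $R(2k-5)$ for all $1\le k\le n/2$.
\end{corollary}

\begin{proof}
Choose $h$ with $n-2h\in\{4,5\}$. Alternative (b) of Lemma~\ref{lem:dich} would give POA at least $R(3)$ with one liar, so (a) holds.
\end{proof}

The remaining two bounds use spaces that consist of $\F$ and some \emph{auxiliary points}. Any two facilities are at distance $2$, and so are any two auxiliary points. Each distance between a facility and an auxiliary point lies in $[1,3]$. Every such choice is a metric. The next proof uses the cyclic idea of \cite{Ineff}, and its step of relocating the liars is Maskin's monotonicity argument \cite{Maskin}.

\begin{theorem}\label{thm:cycle}
For $2\le k\le n$, every deterministic mechanism that has a NE in every instance has POA at least $R(k-1)$ in some metric space.
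\end{theorem}

\begin{proof}
Take facilities $F_0,\dots,F_{k-1}$ and auxiliary points $z,z_0,\dots,z_{k-1}$, with
\[
d(z,F_j)=1,\qquad d(z_i,F_j)=1+\frac{(j-i)\bmod k}{k}.
\]
Locate the truthful clients at $z$. Number the liars $0,\dots,k-1$ and locate liar $i$ at $z_i$. Let $y$ be a NE with outcome $W=F_j$, and let $O=F_{(j-1)\bmod k}$. Every liar $i\ne j$ strictly prefers $O$ to $W$, so none of her deviations gives $O$.

Now move the true locations of these $k-1$ liars to $O$, and move that of liar $j$ to $z$. Each liar is indifferent among all the outcomes she can obtain, so $y$ is still a NE. In the new instance, $\SC(W)=n+k-1$ and $\SC(O)=n-k+1$.
\end{proof}

Finally, we show that the first-order gain of Theorem~\ref{thm:line} is not available in general metrics.

\begin{theorem}\label{thm:drift}
If $n\to\infty$ with $k/n\to\alpha\in(0,1/3]$, then $\liminf\POA^*(n,k)\ge1+\frac{4\alpha}{1+\alpha}$.
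\end{theorem}

\begin{proof}
Fix an integer $N\ge2$, and let $h_1<\dots<h_N$ be equally spaced with $h_1=1$ and $h_N=\frac1{1-2\alpha}\le3$. Take facilities $A_1,\dots,A_N,B_1,\dots,B_N$ and four auxiliary points, with the following distances.
\[
\begin{array}{c|cccc}
 & z & a & b & w\\ \hline
A_i & 1 & 1 & 3 & h_i\\
B_i & 1 & 3 & 1 & h_i
\end{array}
\]
Let $y$ have $k$ reports at $a$, $k$ reports at $b$, and $n-2k$ reports at $w$.

Given a mechanism, let $S_t$ be the set of its outcomes on profiles that differ from $y$ in at most $t$ reports. These sets are nonempty and nested, so $S_t=S_{t+1}$ for some $t<2N$. Call this set $S$. Each $W\in S$ is then the outcome of a profile $y^W$ that differs from $y$ in fewer than $2N$ reports, and from which every single deviation has its outcome in $S$. Below, the liars are the $k$ clients who report $a$ in $y$, and the truthful clients are located at their reports in $y^W$. The changed reports affect each social cost by only $O(N)$.

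If $S=\F$, take $W=A_N$ and locate the liars at $z$. They are indifferent among all facilities, so $y^W$ is a NE. Up to $o(n)$, we have $\SC(W)=(1+4\alpha)n$ and $\SC(B_1)=n$. The ratio is $1+4\alpha-o(1)$.

If $S\ne\F$, consider the graph with an edge $A_iB_j$ whenever $|i-j|\le1$. It is connected, so some edge joins a facility $W\in S$ to a facility $O\notin S$. Exchanging the roles of $a$ and $b$ if necessary, assume $W=A_i$ and $O=B_j$. Locate the liars at $O$. They are indifferent among the facilities of $S$, so $y^W$ is a NE. Up to $o(1)$,
\[
\frac{\SC(W)}n=5\alpha+(1-2\alpha)h_i,\qquad\frac{\SC(O)}n=\alpha+(1-2\alpha)h_j\le1+\alpha .
\]
Since $(1-2\alpha)|h_i-h_j|\le\frac{2\alpha}{N-1}$, the ratio is at least $1+\frac{4\alpha-2\alpha/(N-1)}{1+\alpha}-o(1)$.

The last bound thus holds in both cases. Letting $n\to\infty$ and then $N\to\infty$ proves the theorem.
\end{proof}

\section{Conclusion}

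When the number of liars is known, a deterministic mechanism can keep the pure price of anarchy bounded at every fixed fraction $\alpha\in(0,1)$ of liars. For $\alpha\ge2/5$ the optimal limiting value is $\max\{\frac{2-\alpha}{\alpha},\frac{1+\alpha}{1-\alpha}\}$. On a line it is $\frac{2+3\alpha}{2-3\alpha}$ for $\alpha\le2/5$.

The optimum for general metrics and $\alpha<2/5$ remains open. Our guarantees also lack two strengths of $GM^*$. Its bound $R(2k)$ holds for arbitrary reports by the liars, and hence for mixed equilibria, and its price of stability is close to one. It would be interesting to know how much of our improvement is compatible with a guarantee for mixed equilibria, or with a price of stability close to one.

\end{document}
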